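# Regular error priors that make Bayesian linear regression asymptotically distribution-free

Claude

*Autonomous unpublished manuscript*

## Summary

Rank methods give asymptotically correct inference about regression slopes without a model for the errors. We determine which Bayesian analyses do the same. The setting is linear regression of fixed dimension, with independent, identically distributed errors of finite Fisher information and a bounded design whose limiting projections have infinite support. The prior on the error density may be infinite-dimensional and may be wrong, but it must be regular. This means that its support is invariant under changes of location and scale, and that its rescaled densities obey uniform entropy and smoothness bounds.

We prove that credible intervals have at least their nominal limiting coverage, for all such error laws with finite variance, if and only if the support is closed under convolution with normal distributions. The limiting coverage is always exactly nominal if and only if the support consists of discrete location mixtures of normals with a free common variance. Among unimodal models, only the normal is exact. Every prior that meets the closure condition is asymptotically at least as efficient as least squares, and no regular prior reproduces the Wilcoxon artificial posterior. The coverage results extend to positive error densities with infinite variance under a Kullback–Leibler support condition. The proofs rest on a Bernstein–von Mises theorem that requires positive curvature at the Kullback–Leibler projections but does not require their uniqueness.

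*Some key words:* Bernstein–von Mises theorem; BIC; Heat equation; Misspecified model; Normal mixture; Relative efficiency; Wilcoxon inference.

## 1. Introduction

Wang (2009) freed Schwarz's BIC from its distributional assumption by treating a rescaled Wilcoxon dispersion as a negative loglikelihood. The attraction of this artificial likelihood is that its curvature matches the variance of its score whatever the error law. She left open whether it supports valid Bayesian inference, and whether it is related to a fully Bayesian semiparametric analysis. Behind this lies a more basic question: which priors on the error distribution make Bayes's rule itself distribution-free?

Much is known about particular models. Under misspecification, likelihood ratio statistics lose their chi-squared limits (Kent, 1982; White, 1982) and credible sets need not be confidence sets (Kleijn & van der Vaart, 2012), although slopes usually remain consistent (Gould & Lawless, 1988). Rossell & Rubio (2018) expanded Bayes factors for several misspecified error families. Chae et al. (2019) proved a semiparametric Bernstein–von Mises theorem for well-specified priors on symmetric errors. Remedies for miscalibration, reviewed by Jewson (2026), temper or replace the likelihood. In a frequentist setting, Feng et al. (2024) fit the loss by score matching, which restores the information equality.

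We leave Bayes's rule unchanged and ask what the prior must satisfy. For the regular priors and the error laws defined in §2, and designs satisfying Assumption A1, we obtain necessary and sufficient conditions.

1. The posterior never undercovers if and only if the error model is closed under adding independent normal noise. Otherwise, for some smooth error law, it is narrower than the Cramér–Rao bound.
2. The posterior is always exactly calibrated if and only if the error model is a discrete mixture of normals with a free common variance.
3. A posterior that never undercovers is never less efficient than least squares. Consequently it cannot agree with the Wilcoxon artificial posterior.

Thus the Student, Laplace, logistic and Huber models, which are the usual robust choices, all fail. Normal mixtures with a common variance and any fixed number of components are exact, however badly they fit.

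The germ of the sufficiency statements is Chesher's (1984) observation that the information matrix test is the score test for a random parameter. To our knowledge the converses are new, as is the limit theorem that makes both directions available for infinite-dimensional priors with non-unique projections.

## 2. Bayesian regression with a working error model

### 2·1. *Regular priors*

Let $Y_i=X_i'\beta_0+\epsilon_i$ for $i=1,\ldots,n$, where the $X_i\in\mathbb R^d$ are fixed and centred. The $\epsilon_i$ are independent with law $P$ and density $p$, and the intercept is absorbed into $P$. The analyst gives $\beta$ a prior density $w$ and, independently, gives the error density $f$ a prior $\Pi$ that does not depend on $n$.

Write $\rho_f=-\log f$, $\psi_f=\rho_f'$, $Pv=\int v\,dP$ and $P(v;E)=\int_Ev\,dP$. Let $\phi_t$ be the $N(0,t)$ density, with the convention $G*\phi_0=G$.

For $K>1$, let $\mathcal G_K$ consist of the positive, locally absolutely continuous functions $g$ such that $\int g\le1$, $r=\log(K/g)\ge1$, $\psi_g$ has locally bounded variation, and

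$$\int gr\le K,\qquad \psi_g^2\le Kr,\qquad |d\psi_g|\le Kr\,dx+d\mu. \tag{1}$$

Here $\mu$ is a measure of mass at most $K$ carried by $\{g\ge1/K\}$. It permits corners, such as that of the Laplace density. We say that $\sigma^{-1}g(\cdot/\sigma)$ *has scale* $\sigma$.

DEFINITION 1. *The prior $\Pi$ is regular if, for some $K$, almost every density is a rescaling of a member of $\mathcal G_K$, and if the weak support $\mathcal S$ of $\Pi$ is invariant under all maps $x\mapsto a+cx$ with $c>0$.*

No parametrization, identifiability or log-concavity is required. Examples are given in §5.

### 2·2. *The true error law*

Let $\bar{\mathcal S}$ be the vague closure of $\mathcal S$ among measures of mass at most one, and let $\mathcal F$ be the set of its nonzero absolutely continuous members. Masses below one arise when a mixture component drifts to infinity. Put $H(P)=\inf_{f\in\mathcal F}P\rho_f$. Following Berk (1966), we call the set $\mathcal C(P)$ of minimizers the *carrier*.

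Let $\mathcal P$ consist of the laws with absolutely continuous density and finite Fisher information $I(P)=\int (p')^2/p$ that satisfy at least one of the following:

- $P$ has finite variance;
- $p>0$ almost everywhere, and

$$H(P)<\infty,\qquad \Pi\{f:P\rho_f<H(P)+\delta\}>0\quad\text{for all }\delta>0. \tag{2}$$

For $f\in\mathcal C(P)$ define the curvature and the score variance,

$$A(f)=-\int\psi_f\,p',\qquad B(f)=P\psi_f^2 .$$

The Cauchy–Schwarz inequality gives $A^2\le BI(P)$.

DEFINITION 2. *The prior is valid at $P$ if, for every $c\ne0$ and every level, the coverage of the equal-tailed credible interval for $c'\beta$ has lower limit at least the nominal level. It is exact at $P$ if these coverages converge to their nominal levels.*

## 3. Asymptotic form of the posterior

Let $m_n(b)=\int\prod_i f(\epsilon_i-X_i'b)\,\Pi(df)$ be the integrated likelihood at $\beta=\beta_0+b$. Throughout we impose Assumptions A1 and A2 of the Appendix. They require a bounded design whose limiting projections have infinite support, and a bounded, continuous, positive $w$.

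THEOREM 1. *Let $\Pi$ be regular and let Assumptions A1 and A2 hold. Let $P\in\mathcal P$, and suppose that $A>0$ on $\mathcal C(P)$. On a possibly enlarged probability space there are random $f_n\in\mathcal C(P)$, and random vectors $Z_n$ whose conditional law given $f_n$ converges in probability to $N(0,I_d)$, with the following properties. Put $A_n=A(f_n)$, $B_n=B(f_n)$ and $\Sigma=\lim n^{-1}\sum X_iX_i'$. Then the total variation distance between the posterior of $n^{1/2}(\beta-\beta_0)$ and*

$$N\big(A_n^{-1}B_n^{1/2}\Sigma^{-1/2}Z_n,\;A_n^{-1}\Sigma^{-1}\big)$$

*tends to zero in probability, and*

$$\log\int \frac{m_n(b)}{m_n(0)}\,w(\beta_0+b)\,db=\frac{B_n}{2A_n}|Z_n|^2-\frac d2\log\frac{nA_n}{2\pi}+\log\frac{w(\beta_0)}{|\Sigma|^{1/2}}+o_p(1). \tag{3}$$

Since we shall vary $P$ freely, we cannot assume that the carrier is a single point, and the posterior of $f$ may wander over it indefinitely. The key step is to show that two independent posterior draws nevertheless have nearly the same score. The posterior of $\beta$ is therefore one normal distribution with random parameters, rather than a mixture.

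By Theorem 1, an interval with nominal coverage $2\Phi(z)-1$ has actual coverage

$$E\big[2\Phi\{z(A_n/B_n)^{1/2}\}-1\big]+o(1). \tag{4}$$

The same ratio governs model selection.

COROLLARY 1. *Under the conditions of Theorem 1, give every subset of the covariates positive prior probability, the error prior $\Pi$ and a slope prior satisfying Assumption A2. Then the posterior probability of the true subset tends to one in probability. The Bayes factor for adding $q$ superfluous covariates to it satisfies*

$$2\log\mathrm{BF}=(B_n/A_n)\,T_n-q\log(nA_n)+\text{constant}+o_p(1),$$

*where $T_n$ is asymptotically $\chi^2_q$ given $f_n$.*

## 4. Distribution-free priors

### 4·1. *Valid coverage*

THEOREM 2. *For a regular prior, under Assumptions A1 and A2, the following are equivalent:*

(a) *the prior is valid at every $P\in\mathcal P$;*

(b) *it is valid at every $P\in\mathcal P$ with finite variance;*

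(c) *$G*\phi_t\in\mathcal S$ whenever $G\in\mathcal S$ and $t>0$.*

*If (c) holds, then $A\ge B>0$ on $\mathcal C(P)$ for every $P\in\mathcal P$. If (c) fails, there is a law $P$, the convolution of a compactly supported law with a normal, such that $B>A>I(P)$ throughout $\mathcal C(P)$.*

In the last case the posterior variance is below the information bound for an analyst who knows the error density, and every equal-tailed interval undercovers.

For necessity, we start near a density of the model and add normal noise. Along this path, the Kullback–Leibler distance to the model has derivative $(A-I)/2$. If the path leaves the model, this derivative must be positive somewhere. The argument is patterned on the proof of flow invariance of closed sets (Brezis, 1970).

Any regular prior can be repaired with one extra parameter.

PROPOSITION 1. *Let $f$ have a regular prior, and let $t$ be independent of $f$ with full support on $(0,\infty)$. Then the prior of $f*\phi_t$ is regular and satisfies Theorem 2(c).*

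### 4·2. *Exact coverage*

THEOREM 3. *For a regular prior, under Assumptions A1 and A2, the following are equivalent:*

(a) *the prior is exact at every $P\in\mathcal P$;*

(b) *it is exact at every $P\in\mathcal P$ with finite variance;*

(c) *$\mathcal S=\{G*\phi_t:G\in\mathcal D,\ t\ge0\}$ for some set $\mathcal D$ of discrete distributions.*

*Under these conditions $A=B$ on every carrier. If almost every density under $\Pi$ is unimodal, they hold if and only if $\Pi$ is carried by the normal family.*

Exactness forces the model to be invariant under the heat equation run backwards as well as forwards. The backward equation is ill-posed, so the argument for Theorem 2 cannot simply be reversed. We instead deconvolve by maximum likelihood and apply the hypothesis of exactness to the imputed law of the deconvolved errors. The backward flow can then be continued until it reaches a discrete distribution.

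### 4·3. *Comparison with least squares and Wilcoxon inference*

By Theorem 1, the centre of the posterior has conditional asymptotic variance $(B_n/A_n^2)\Sigma^{-1}$. For least squares the corresponding factor is $\mathrm{var}(\epsilon)$.

THEOREM 4. *Let $\Pi$ be regular and satisfy Theorem 2(c), and let $P\in\mathcal P$ have finite variance. Then every $f\in\mathcal C(P)$ satisfies*

$$\frac1{I(P)}\le\frac{B(f)}{A(f)^2}\le\frac1{A(f)}\le\mathrm{var}(\epsilon).$$

*The last inequality is strict unless $\psi_f$ agrees $P$-almost everywhere with an affine function.*

Universal validity therefore implies efficiency at least one relative to least squares, the bound that Chernoff & Savage (1958) proved for normal scores. Even when the credible intervals are conservative, they are asymptotically no longer than the least squares intervals.

Wang's artificial posterior is proportional to $w(\beta)\exp\{-W_n(\beta)/\tau\}$, where $W_n$ is the Wilcoxon dispersion and $\tau^{-1}=12^{1/2}\int p^2$. The function $W_n$ is convex and locally asymptotically quadratic (Hettmansperger & McKean, 1998, §3·5). Hence the artificial posterior of $n^{1/2}(\beta-\beta_0)$ is asymptotically normal with variance $\tau^2\Sigma^{-1}$, which is also the sampling variance of its centre. It is therefore exact, an instance of the principle in Chernozhukov & Hong (2003).

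COROLLARY 2. *Under Assumptions A1 and A2, no regular prior has a posterior that merges in total variation with the Wilcoxon artificial posterior at every $P\in\mathcal P$ with finite variance.*

## 5. Examples

In each example, location and scale are given a prior of full support.

*Standard robust models.* The Laplace, logistic and Huber families satisfy (1). So does the Student family, with degrees of freedom $\nu$ either fixed or unknown and bounded away from zero. None satisfies Theorem 2(c). Indeed, the convolution of a non-normal law with a normal is non-normal and has an entire density, and these families contain no such density.

The loss of coverage can be substantial. For fixed $\nu>1$ the Student carrier is a single point (Dudley et al., 2009). Take $P=\{N(-1,t)+N(1,t)\}/2$ and let $t\to0$. The fitted location is zero by symmetry, and the equation $P\{x\psi_f(x)\}=1$ makes the fitted scale tend to one. Hence $B\to1$ and $A\to(\nu-1)/(\nu+1)$. The limiting coverage of a 95% interval approaches 87% for $\nu=4$ and 74% for $\nu=2$.

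*Contaminated normals.* The model $(1-\delta)N(\alpha,\sigma^2)+\delta N(\alpha,c^2\sigma^2)$, with fixed $0<\delta<1$ and $c>1$, fails Theorem 2(c), because adding noise reduces $c$. It satisfies that condition once $c$ has a prior with support $[1,c_0]$. Skew-normal models whose shape parameter has support $[-\lambda,\lambda]$ also satisfy it.

*Normal mixtures.* By (A2) below, $G*\phi_1$ satisfies the last two conditions in (1) uniformly in $G$. If $G$ is discrete, the entropy of $G*\phi_1$ exceeds that of the weights of $G$ by at most a constant. Thus, for any $k$, a prior of full support on $k$-component normal mixtures with a common variance is regular and exact.

*An exact model for heavy tails.* Let

$$f(x)\propto\sum_{j\in\mathbb Z}(1+j^2)^{-1}\phi_t(x-\alpha-aj),$$

with a prior of full support on $\alpha\in\mathbb R$, $a>0$ and $t>0$. This prior is regular and satisfies Theorem 3(c). The set $\mathcal F$ consists of these densities together with multiples of normal densities. For the former, $|\rho_f(x)|\le C\log(2+|x|)$ locally uniformly in the parameters. For the latter, $P\rho_f=\infty$ when the variance is infinite. Hence $\mathcal P$ contains every positive density with finite Fisher information and a finite logarithmic moment. This three-parameter Bayesian model is therefore exact even for Cauchy errors.

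## 6. Discussions

Within the regular class, fully Bayesian analyses can share the exact calibration of Wilcoxon inference, and Theorem 3 lists all that do. Unlike Wilcoxon inference, they lose no efficiency at the normal distribution.

The results are pointwise in $P$ and do not cover heteroscedastic errors or growing dimension. The entropy bound in (1) excludes priors whose support contains every distribution.

Assumption A1 excludes binary covariates, for which two translates of one density could tie in the carrier and be fitted to different groups. If the carrier is a single probability density, however, Theorem 1 needs only a positive definite $\Sigma$ in place of the infinite-support condition. The same then holds for the coverage guarantees at that $P$.

## Appendix

### *Assumptions and preliminary results*

*Assumption* A1. The $X_i$, which may depend on $n$, satisfy $\sum_iX_i=0$ and $|X_i|\le\kappa$. Their empirical distribution converges weakly to a law $Q_X$ under which $v'X$ has infinite support for every $v\ne0$.

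*Assumption* A2. The density $w$ is bounded, continuous and positive.

Below, $C$ denotes a constant, $P_n$ is the empirical law of the errors and $F$ is their distribution function. "With high probability" means with probability tending to one. Finite Fisher information implies that $p$ is bounded and uniformly continuous and vanishes at infinity.

The second condition in (1) makes $r^{1/2}$ Lipschitz. By the theorems of Arzelà–Ascoli, Helly and Fatou, $\mathcal G_K\cup\{0\}$ is compact under locally uniform convergence. So is the set $\mathcal F_s$ of members of $\bar{\mathcal S}$ that are zero or have a scale $\sigma\ge s$. This set is translation invariant, and on it vague and locally uniform convergence agree.

On $\mathcal F_s$ put $r_f=\rho_f+\log(K/s)$, with $r_0=\infty$. For nonzero $f$ we have $r_f\ge1$, the function $r_f^{1/2}$ is $C$-Lipschitz, and

$$\psi_f^2\le Cr_f,\quad r_f(x)\le2r_f(y)+C(x-y)^2,\quad |d\psi_f|\le Cr_f\,dx+d\mu_f,\quad\mu_f(\mathbb R)\le C. \tag{A1}$$

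Suppose that $f=G*\phi_t$, where $G$ has mass at most one, and let $E_x$ denote expectation for $U\sim\phi_t(x-u)G(du)/f(x)$. Then

$$\psi_f(x)=\frac{E_x(x-U)}t,\qquad \frac{f''(x)}{f(x)}=\frac{E_x(x-U)^2}{t^2}-\frac1t,\qquad \frac{E_x(x-U)^2}{2t}\le-\log\{(2\pi t)^{1/2}f(x)\}. \tag{A2}$$

The last relation is Jensen's inequality applied to $E_x\exp\{(x-U)^2/(2t)\}$.

LEMMA A1. (i) *For each $\eta>0$ there is $k(\eta)$ such that any $f$ of scale $\sigma$ has mass at most $\eta$ outside some $k(\eta)$ intervals of length $\sigma$.*

(ii) *Every member of $\bar{\mathcal S}$ is discrete or lies in some $\mathcal F_s$. The discrete members form a closed set. Every member of $\mathcal F$ has a neighbourhood in $\bar{\mathcal S}$ contained in some $\mathcal F_s$.*

(iii) *Given $c$ and $L$, there is $s>0$ such that $P\rho_f>L$ for every $P$ with density at most $c$, whenever $f$ has a scale below $s$, or $f=G*\phi_t$ with $G\in\bar{\mathcal S}$ discrete and $0<t\le s^2$.*

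*Proof.* For $g\in\mathcal G_K$, the entropy bound gives mass at most $\eta$ to $\{r>K/\eta\}$. On any interval $[j,j+1)$ that meets the complement of this set, $g$ is bounded below by a constant depending only on $K$ and $\eta$. There are boundedly many such intervals, which proves (i).

Consider a vaguely convergent sequence of measures, each with mass at most $\eta$ outside $k$ intervals whose lengths tend to zero. Along a subsequence, each interval converges to a point or escapes to infinity. The limit therefore has mass at most $\eta$ outside $k$ points. Every member of $\bar{\mathcal S}$ is a limit of rescaled members of $\mathcal G_K$, so it either lies in some $\mathcal F_s$ or has this property with $k=k(\eta)$ for every $\eta$. The same limiting argument gives the other two assertions of (ii).

For (iii), fix $\eta<1/2$. For small $s$, in either case there is a set $E$ with $q=P(E)\le1/2$ and $\int_{E^c}f\le2\eta$. Jensen's inequality on $E$ and on $E^c$ gives

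$$P\log f\le q\log\frac cq+(1-q)\log\frac{2\eta c}{1-q}\le\log(2c)+\frac12\log(2\eta).$$

Now take $\eta$ small. □

Take $\psi_f$ right-continuous and define

$$D_f(x,u)=\rho_f(x-u)-\rho_f(x)+u\psi_f(x)=\int J(x,u,z)\,d\psi_f(z),$$

$$J(x,u,z)=u\int_0^1\{1(x-vu<z)-1(x<z)\}\,dv .$$

The kernel $J$ is nonnegative, vanishes unless $|z-x|\le|u|$, and satisfies $\int J\,dz=u^2/2$.

LEMMA A2. *Let $P\in\mathcal P$. Then (2) holds, $\mathcal C=\mathcal C(P)$ is nonempty and compact, and $f\mapsto\psi_f$ is continuous from $\mathcal C$ to $L_2(P)$. Every $f\in\mathcal C$ satisfies $P\psi_f=0$, $B(f)>0$ and*

$$P|D_f(\cdot,u)|\le Cu^2(1+u^2),\qquad PD_f(\cdot,u)=\tfrac12A(f)u^2+o(u^2)\quad(u\to0). \tag{A3}$$

*If $P$ has finite variance, then also $P\{x\psi_f(x)\}=1$.*

*Proof.* With finite variance, (A1) and Lemma A1(ii) make $P\rho_f$ finite and continuous near each member of $\mathcal F$. This gives (2).

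By Lemma A1(iii), choose $s$ so that $P\rho_f>H+1$ outside $\mathcal F_s$. Put $\tilde H=H+\log(K/s)$ and

$$R_M(f)=P\{\min(r_f,M);|x|\le M\}.$$

These functions are continuous on the compact set $\mathcal F_s$ and increase to $Pr_f$. Hence

$$\eta_M=\tilde H-\min_{\mathcal F_s}R_M\downarrow0,\qquad \{R_M\le\tilde H+1/M\}\downarrow\mathcal C. \tag{A4}$$

Thus $\mathcal C$ is nonempty and compact, and $P(r_f;|x|>M)\le\eta_M$ on $\mathcal C$.

Let $\mathcal K=\{f\in\mathcal F_s:f(0)\ge\frac12\min_{g\in\mathcal C}g(0)\}$, a compact neighbourhood of $\mathcal C$ in $\mathcal F_s$. On bounded intervals, $\rho_f$, $\psi_f$ and the variation of $\psi_f$ are bounded uniformly over $\mathcal K$. By Helly's theorem, $f\mapsto\psi_f$ is continuous from $\mathcal K$ to $L_2[-M,M]$. The tail bound then gives continuity from $\mathcal C$ to $L_2(P)$.

Let $\chi_M$ equal one on $[-M,M]$, vanish outside $[-M-1,M+1]$ and be linear in between. The function

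$$A_M(f)=\int\chi_Mp\,d\psi_f=-\int(\chi_Mp)'\psi_f$$

is continuous on $\mathcal K$. By the Cauchy–Schwarz inequality it converges to $A$ uniformly on $\mathcal C$.

Next,

$$PJ(\cdot,u,z)=u\int_0^1\{F(z+vu)-F(z)\}\,dv=\tfrac12u^2\{p(z)+o(1)\}$$

uniformly in $z$, and this quantity is at most $u^2\|p\|_\infty/2$ for all $u$. With (A1), this gives the first part of (A3). For the second, split $d\psi_f$ using $\chi_M$. The inner part is $u^2\{A_M(f)+o(1)\}/2$. For $|u|\le1$ the outer part is at most $Cu^2\{\eta_{M-1}+\sup_{|z|>M-1}p(z)\}$ in absolute value. Let $u\to0$ and then $M\to\infty$.

Since $u=0$ minimizes $P\rho_f(\cdot-u)$, we obtain $P\psi_f=0$. With finite variance, $|\psi_f(x)|\le C(1+|x|)$ allows us to differentiate $P\rho_f(c\,\cdot)-\log c$ at its minimum $c=1$. This gives $P\{x\psi_f(x)\}=1$, and so $B>0$. If $p>0$ almost everywhere, then $B>0$ because $f$ is not constant. □

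### *Proof of Theorem 1*

Write $L_n(f,b)=\prod_if(\epsilon_i-X_i'b)$ and $\Delta_n(v)=n^{-1/2}\sum_iX_iv(\epsilon_i)$. We use three standard facts.

First, half-spaces form a Vapnik–Chervonenkis class. Hence the uniform law of large numbers holds for $n^{-1}\sum_i1(\epsilon_i-X_i'b<z)$ over all $(b,z)$. It therefore holds for $n^{-1}\sum_iv(\epsilon_i-X_i'b)$ over all $b$ and all $v$ with a common bound on their total variation.

Second, let

$$V_n(b,z)=n^{-1/2}\sum_iX_i\{1(\epsilon_i-X_i'b<z)-F(z+X_i'b)\}.$$

For any $\gamma_n\to0$, asymptotic equicontinuity for this class gives

$$\sup_z|V_n(0,z)|=O_p(1),\qquad\sup_{z,\,|b|\le\gamma_n}|V_n(b,z)-V_n(0,z)|=o_p(1); \tag{A5}$$

see van der Vaart & Wellner (1996, Theorem 2.11.1).

Third, Carlen et al. (2006) proved that $\mathrm{perm}(a_{ij})/n!\le\prod_j(n^{-1}\sum_ia_{ij}^2)^{1/2}$ for a real $n\times n$ matrix. Given the order statistics $\mathcal O$, the errors are in uniformly random order. Since the design is centred, this inequality and Hoeffding's lemma give

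$$E[\exp\{h'\Delta_n(v)\}\mid\mathcal O]\le\exp(\kappa^2|h|^2P_nv^2) \tag{A6}$$

for any function $v$ determined by $\mathcal O$. We may also condition on auxiliary draws whose law depends only on $\mathcal O$.

*Step* 1. *The denominator and small scales.* Apply Jensen's inequality on the set in (2), followed by the law of large numbers. For every $\delta>0$, with high probability,

$$m_n(0)\ge e^{-n(H+\delta)}. \tag{A7}$$

Choose $\eta$ with $2\|p\|_\infty\eta^{1/2}\le e^{-H-2}$. Decrease $s$ so that $k(\eta)s\|p\|_\infty<1/4$. Let $\Omega_n$ be the event that, for every $b$, no $k(\eta)$ intervals of length $s$ contain half of the residuals $\epsilon_i-X_i'b$. By the uniform law of large numbers, $\mathrm{pr}(\Omega_n)\to1$.

If the residuals at some $b$ were sampled from a density of scale below $s$, then Lemma A1(i) would give $\Omega_n$ probability at most $2^n\eta^{n/2}$. Hence

$$E\{1_{\Omega_n}L_n(f,b)\}\le\|p\|_\infty^n2^n\eta^{n/2}\le e^{-n(H+2)}\qquad(f\notin\mathcal F_s).$$

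By Markov's inequality, under any fixed probability law for $b$, such $f$ contribute at most $e^{-n(H+1)}$ to the integrated likelihood, with high probability.

*Step* 2. *Localization.* Fix $\gamma>0$. We claim that, for some $M$ and $\delta'>0$ and all large $n$,

$$n^{-1}\sum_iR_M\{f(\cdot-X_i'b)\}\ge\tilde H+\delta'\qquad(f\in\mathcal F_s,\ |b|\ge\gamma). \tag{A8}$$

Suppose not. Each summand is at least $\tilde H-\eta_M$. By (A4), along a subsequence there are then $g_n\in\mathcal F_s$ and $|b_n|\ge\gamma$ such that $g_n(\cdot-X_i'b_n)$ is within $o(1)$ of $\mathcal C$ for all but $o(n)$ indices $i$. Every point of the support of $Q_X$ is a limit of such $X_i$. After passing to a further subsequence, there are two cases.

If $b_n\to b\ne0$ and $g_n\to g$, then $g(\cdot-u)\in\mathcal C$ for all $u$ in the support of $b'X$. This set is compact and infinite, so it contains an accumulation point. That contradicts (A3) and $A>0$, which make each such $u$ a strict local minimizer of $P\rho_g(\cdot-u)$.

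If $|b_n|\to\infty$ and $b_n/|b_n|\to v$, choose arbitrarily many support points with distinct values of $v'x$. Members of $\mathcal C$ have mass bounded below on $[-1,1]$. Hence $g_n$ has mass bounded below on arbitrarily many disjoint intervals, which is impossible. This proves (A8).

For the variant in §6, where $\mathcal C$ is one probability density, choose two support points with distinct $v'x$, where $v=\lim b_n/|b_n|$. By Scheffé's lemma, two translates of $g_n$ converge in $L_1$ to that density while their shifts stay apart. This is also impossible.

The function $\min(r_f,M)$ is uniformly Lipschitz, and is constant outside a set of Lebesgue measure at most $Ce^M$. Its total variation is therefore bounded uniformly in $f$. By the uniform law of large numbers and (A8), with high probability $L_n(f,b)\le e^{-n(H+\delta'/2)}$ for all $f\in\mathcal F_s$ and $|b|\ge\gamma$.

For $|b|\le\gamma$, Minkowski's inequality gives

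$$\Big\{n^{-1}\sum_ir_f(\epsilon_i-X_i'b)\Big\}^{1/2}\ge(P_nr_f)^{1/2}-C\gamma .$$

Thus $P_nr_f>\tilde H+\delta$ implies $L_n(f,b)\le e^{-n(H+\delta/2)}$, provided $\gamma$ is small enough in terms of $\delta$.

Combine these bounds with (A7) and diagonalize. We obtain $\delta_n,\gamma_n\to0$, with $n^{1/2}\gamma_n\to\infty$, for which the following holds. Put

$$\mathcal N_n=\{f\in\mathcal F_s:P_nr_f\le\tilde H+\delta_n\}.$$

With high probability, the complement of $\mathcal N_n\times\{|b|\le\gamma_n\}$ contributes at most $n^{-d}m_n(0)$ to the integrated likelihood. This holds both under the prior for $b$ and under the point mass at $b=0$.

Let $f^*$ be a measurably chosen nearest point of $\mathcal C$ to $f$. By (A4) and the uniform law of large numbers, uniformly over $f\in\mathcal N_n$,

$$\mathrm{dist}(f,f^*)=o_p(1),\qquad P_n(r_f;|x|>M)\le\eta_M+o_p(1). \tag{A9}$$

In particular $\mathcal N_n\subset\mathcal K$ with high probability. Let $\Pi_n(df)$ be the probability proportional to $1_{\mathcal N_n}(f)L_n(f,0)\Pi(df)$. It depends only on $\mathcal O$.

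*Step* 3. *Two posterior draws merge.* This step is akin to the decoupling arguments of Montanari (2008). Let $\langle\cdot\rangle_n$ denote posterior expectation given $\epsilon_1,\ldots,\epsilon_n$, under the prior restricted to $\mathcal K$. Fix $x$ and $y$ in the support of $P$. The variable

$$T=\log\{\langle f(x)\rangle_{n+1}/\langle f(y)\rangle_{n+1}\}$$

is a uniformly bounded, symmetric function of $n+1$ independent observations. Put $t_n(z)=E(T\mid\epsilon_{n+1}=z)$. The centred projections of $T$ on the individual observations are orthogonal, so

$$\mathrm{var}\{t_n(\epsilon)\}\le\mathrm{var}(T)/(n+1).$$

Also

$$t_n(z)=E\log\{\langle f(x)f(z)\rangle_n/\langle f(y)f(z)\rangle_n\}$$

is Lipschitz on bounded intervals, uniformly in $n$. Consequently

$$t_n(x)-t_n(y)=E\log\frac{\langle f(x)^2\rangle_n\langle f(y)^2\rangle_n}{\langle f(x)f(y)\rangle_n^2}\to0 .$$

Both $f(x)$ and $f(y)$ are bounded above and away from zero on $\mathcal K$. The logarithm is therefore at least a constant multiple of

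$$\big\langle\{f(x)\tilde f(y)-f(y)\tilde f(x)\}^2\big\rangle_n,$$

where $f$ and $\tilde f$ are independent posterior draws.

By Step 2 we may instead draw $f$ and $\tilde f$ from $\Pi_n$, at a cost of $o(1)$ in total variation. Let $x$ and $y$ range over a countable dense subset of the support of $P$. Every limit law of $(f,\tilde f)$ is then carried by pairs in $\mathcal C^2$ that are proportional on that support. Such pairs have the same score almost everywhere on the open set $\{p>0\}$.

Now use the continuity established in Lemma A2 and the uniform law of large numbers on $[-M,M]$, and use (A9) outside that interval. In probability,

$$P_n(\psi_f-\psi_{\tilde f})^2\to0,\qquad A(f^*)-A(\tilde f^*)\to0. \tag{A10}$$

*Step* 4. *A uniform quadratic expansion.* Put $h=n^{1/2}b$. By (A5) and the uniform continuity of $p$,

$$\sum_iJ(\epsilon_i,X_i'b,z)=\tfrac12p(z)\,h'\Sigma h+o_p(1+|h|^2)$$

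uniformly in $z$ and $|b|\le\gamma_n$. Integration against $\chi_M\,d\psi_f$ gives $A_M(f)h'\Sigma h/2+o_p(1+|h|^2)$, uniformly on $\mathcal K$.

By (A1), the integral against $(1-\chi_M)|d\psi_f|$ is at most

$$C|h|^2\Big\{P_n(r_f;|x|>M-1)+\sup_{|z|>M}p(z)\Big\}+o_p(1+|h|^2).$$

Here we used $\int J\,dz=u^2/2$ for the part $r_f\,dz$, and the preceding expansion for the part $\mu_f$. Apply (A9) and let $M\to\infty$. Uniformly over $f\in\mathcal N_n$ and $|b|\le\gamma_n$,

$$\ell_n(f,h)=\log\frac{L_n(f,b)}{L_n(f,0)}=h'\Delta_n(\psi_f)-\tfrac12A(f^*)h'\Sigma h+o_p(1+|h|^2). \tag{A11}$$

*Step* 5. *Integration.* Set $f_n=\tilde f^*$ and $Z_n=(B_n\Sigma)^{-1/2}\Delta_n(\psi_{\tilde f})$. By (A9) and Lemma A2, in probability,

$$P_n\psi_{\tilde f}\to0,\qquad P_n\psi_{\tilde f}^2-B_n\to0,\qquad n^{-1}\max_i\psi_{\tilde f}(\epsilon_i)^2\to0 .$$

Given $\mathcal O$ and $\tilde f$, the vector $\Delta_n(\psi_{\tilde f})$ is a centred permutation sum. Its terms are uniformly negligible and its covariance is $B_n\Sigma+o_p(1)$. The permutation central limit theorem (Hájek, 1961) gives the stated conditional limit of $Z_n$.

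Put $q_n(h)=h'\Delta_n(\psi_{\tilde f})-A_nh'\Sigma h/2$. For fixed $R$, let

$$U_n(f)=\sup_{|h|\le R}|e^{\ell_n(f,h)}-e^{q_n(h)}|.$$

By (A6), (A10) and (A11), $U_n(f)\to0$ in probability when $f\sim\Pi_n$. Since $P_n\psi_f^2\le C$ on $\mathcal N_n$, (A6) and (A11) also give $\int U_n^2\,d\Pi_n=O_p(1)$. The Cauchy–Schwarz inequality then yields $\int U_n\,d\Pi_n=o_p(1)$.

It remains to control $|h|>R$. Choose $a>0$ such that $A(f)h'\Sigma h/2\ge4a|h|^2$ on $\mathcal C$. By (A9), fix $M$ so that, with high probability, $\kappa^2P_n(\psi_f^2;|x|>M)\le a$ throughout $\mathcal N_n$. Bounded variation, centring and (A5) give

$$\xi_n=\sup_{f\in\mathcal K}|\Delta_n(\psi_f1_{[-M,M]})|=O_p(1).$$

With high probability, (A11) now gives

$$\ell_n(f,h)\le1+\xi_n|h|-3a|h|^2+h'\Delta_n(\psi_f1_{\{|x|>M\}}).$$

When $\xi_n\le aR$, the integral of $\int e^{\ell_n}d\Pi_n$ over $R<|h|\le n^{1/2}\gamma_n$ is therefore bounded by a variable whose conditional mean, by (A6), is at most $\int_{|h|>R}e^{1-a|h|^2}dh$. This tends to zero as $R\to\infty$. The tails of $e^{q_n}$ are also negligible.

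Together with Step 2 and Assumption A2, these bounds show that

$$\int\Big|\frac{m_n(n^{-1/2}h)}{m_n(0)}\,w(\beta_0+n^{-1/2}h)-w(\beta_0)e^{q_n(h)}\Big|\,dh=o_p(1).$$

Both assertions of the theorem follow by Gaussian integration. □

*Proof of Corollary* 1. A model that omits an active covariate has its prior on $\{|b|\ge\gamma\}$ for some $\gamma>0$. By Steps 1 and 2, its integrated likelihood is exponentially smaller than $m_n(0)$. For the other models apply (3), using the same sets $\mathcal N_n$ and the same draw $\tilde f$. The variable $T_n$ is the difference of the values of $|Z_n|^2$ for two nested designs, and so is asymptotically $\chi_q^2$. □

### *Proof of Theorem 2*

*Step* 1. *Sufficiency.* Assume (c). Convolution with $\phi_t$ is vaguely continuous, so it maps $\mathcal F$ into itself. For $f\in\mathcal C(P)$ we therefore have $P\log(f*\phi_t/f)\le0$.

Let $Z\sim N(0,1)$, and put

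$$W=\rho_f(x)-\rho_f(x-t^{1/2}Z)=t^{1/2}Z\psi_f(x)-D_f(x,t^{1/2}Z).$$

With expectations taken over $Z$,

$$\log\frac{f*\phi_t(x)}{f(x)}=EW+\log Ee^{W-EW}.$$

By (A3) and dominated convergence, $t^{-1}P(EW)\to-A(f)/2$ as $t\to0$.

The second term is nonnegative. At almost every $x$, (A1) gives $t^{-1/2}(W-EW)\to Z\psi_f(x)$. Fatou's lemma, applied to the nonnegative function $e^v-1-v$, yields

$$\liminf_{t\to0} t^{-1}\log Ee^{W-EW}\ge\psi_f(x)^2/2 .$$

A second application of Fatou's lemma, now under $P$, gives $0\ge B(f)-A(f)$. Since $B>0$, Theorem 1 applies, and (4) gives (a). Clearly (a) implies (b).

*Step* 2. *Necessity.* Suppose that (c) fails. Densities are dense in the closed set $\mathcal S$, so there are a density $f_0\in\mathcal S$ and $T>0$ with $f_0*\phi_T\notin\mathcal S$. Let $P_0$, with density $p_0$, be $f_0$ conditioned on $[-M,M]$. Put $p_t=p_0*\phi_t$, with law $P_t$, and

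$$\Gamma(t)=H(P_t)+\int p_t\log p_t=\min_{f\in\mathcal F}\int p_t\log(p_t/f).$$

For $0<t\le T$, both $\|p_t\|_\infty$ and $P_t\rho_{f_0}$ are bounded. By Lemma A1(iii) and (A1), all the carriers $\mathcal C(P_t)$ lie in one set on which $|\psi_f(x)|\le C(1+|x|)$. For $f$ in this set, the heat equation gives

$$\frac d{dt}P_t\rho_f=\frac12\int p_t''\rho_f=-\frac12\int p_t'\psi_f ,$$

which is bounded uniformly in $f$ on compact subintervals of $(0,T]$. Hence $H(P_t)$ is locally Lipschitz.

De Bruijn's identity states that $(d/dt)\int p_t\log p_t=-I(P_t)/2$ (Stam, 1959). If $f\in\mathcal C(P_t)$, the function $u\mapsto P_u\rho_f-H(P_u)$ has a minimum at $u=t$. So at almost every $t$,

$$2\Gamma'(t)=A(f)-I(P_t)\qquad\text{for every }f\in\mathcal C(P_t). \tag{A12}$$

Suppose that $\Gamma'\le0$ almost everywhere, for every $M$. Convolution increases entropy, so

$$\Gamma(T)\le\limsup_{t\to0}\Gamma(t)\le\int p_0\log(p_0/f_0)=-\log\int_{-M}^Mf_0 .$$

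Let $M\to\infty$. Pinsker's inequality, which remains true when the second density has mass below one, shows that $f_0*\phi_T$ is an $L_1$ limit of members of $\mathcal F$. It therefore belongs to $\mathcal S$, a contradiction.

Thus (A12) is positive for some $M$ and $t$. At $P=P_t$ we have $A>I(P)$ and $B\ge A^2/I(P)>A$ on the compact carrier. By (4), (b) fails. □

### *Proof of Theorem 3*

*Step* 1. *Sufficiency.* Assume (c), and let $f\in\mathcal C(P)$. Then $f$ is a vague limit of measures $G_j*\phi_{t_j}$ with $G_j\in\mathcal D$. Along a subsequence, $G_j\to G$ and $t_j\to t\in[0,\infty]$, and $G$ is discrete by Lemma A1(ii). The case $t=0$ would make $f$ discrete, and $t=\infty$ would make it zero. Hence $f=G*\phi_t$ with $0<t<\infty$, and $f_u=G*\phi_u\in\mathcal F$ for every $u>0$.

For $u$ near $t$, put $l_u=\log(C/f_u)\ge1$. By (A2), $|\partial_ul_u|\le Cl_u$. Gronwall's inequality then bounds $|\partial_ul_u|$ by $Cl_t$, which is $P$-integrable. We may therefore differentiate $P\rho_{f_u}$ at its minimum $u=t$, obtaining

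$$0=P(f''/f)=P\psi_f^2-P\psi_f'.$$

Since $P\psi_f'=\lim_MA_M(f)=A(f)$, we have $A=B>0$, and (4) gives (a). Clearly (a) implies (b).

*Step* 2. *Every density in $\mathcal S$ can be deconvolved within $\mathcal S$.* Assume (b), and fix a density $f_0\in\mathcal S$. Let $P_0$ be $f_0$ conditioned on $[-M,M]$, with $M$ so large that $p_0\le2f_0$. Define

$$\theta(t)=\min_{G\in\bar{\mathcal S}}P_0\rho_{G*\phi_t}\qquad(t>0).$$

Because $P_0$ has compact support, the objective is jointly continuous in $(G,t)$, with values in $(-\infty,\infty]$. The minimum is therefore attained, and $\theta$ is continuous.

By Jensen's inequality, (A1) and the entropy bound in (1), $\theta(t)\le P_0\rho_{f_0*\phi_t}\le L$ for $t\le1$, where $L$ does not depend on $M$. Lemma A1 now provides $t_0>0$, also independent of $M$, such that every minimizer belongs to $\mathcal F$ when $t\le t_0$.

Fix such a $t$ and a minimizer $f$. Put

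$$u(y)=\int\frac{\phi_t(x-y)}{f*\phi_t(x)}\,P_0(dx),\qquad q=fu .$$

Then $q$ is the density of a probability law $Q$. It has Gaussian tails, and $|q'/q|\le C(1+|y|)$. Hence $Q$ has finite variance and finite Fisher information.

For any $g\in\mathcal F$, minimality and Jensen's inequality give

$$0\ge P_0\log\frac{g*\phi_t}{f*\phi_t}=\int\log\Big\{\int\frac{g(y)}{f(y)}\,\frac{f(y)\phi_t(x-y)}{f*\phi_t(x)}\,dy\Big\}P_0(dx)\ge Q\log\frac gf .$$

This is the inequality behind the EM algorithm (Dempster et al., 1977). Equality throughout forces $g/f$ to be constant, and then to equal one. Thus $\mathcal C(Q)=\{f\}$.

Evaluate $A$ and $B$ under $Q$. If $A(f)>B(f)$, then Theorem 1 applies and (4) contradicts exactness at $Q$. Hence $A(f)\le B(f)$. Integration by parts gives

$$A(f)=-\int\psi_f(f'u+fu')=B(f)-\int fu'' ,$$

and so

$$\frac d{dv}P_0\rho_{f*\phi_v}\Big|_{v=t}=-\frac12\int fu''=\frac{A(f)-B(f)}2\le0 .$$

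The continuous function $\theta$ thus has nonpositive upper right Dini derivative on $(0,t_0)$, and is nonincreasing there. Consequently $\theta(t_0)\le P_0\rho_{f_0}$. In other words, some $G_M\in\bar{\mathcal S}$ satisfies

$$\int p_0\log\frac{p_0}{G_M*\phi_{t_0}}\le-\log\int_{-M}^Mf_0 .$$

Let $M\to\infty$ along a subsequence on which $G_M\to G$. Pinsker's inequality gives $f_0=G*\phi_{t_0}$. In particular $G$ has mass one, so $G\in\mathcal S$.

*Step* 3. *Conclusion.* Fix $G_0\in\mathcal S$, and consider the set of $t\ge0$ for which $G_0=G*\phi_t$ with $G\in\mathcal S$. This set contains zero. It is bounded because $G*\phi_t\le(2\pi t)^{-1/2}$, and it is closed by the compactness of $\bar{\mathcal S}$.

At its largest element, Step 2 shows that $G$ cannot have a density. By Lemma A1(ii), $G$ is discrete. Let $\mathcal D$ be the set of discrete members of $\mathcal S$. We have proved one inclusion in (c), and Theorem 2 gives the other.

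Finally, weak limits of unimodal laws are unimodal, and a discrete unimodal law is a point mass. So under unimodality, (c) says precisely that $\mathcal S$ consists of the normal laws and the point masses. □

### *Remaining proofs*

*Proof of Theorem* 4. By Lemma A2,

$$1=\mathrm{cov}\{\epsilon,\psi_f(\epsilon)\}^2\le\mathrm{var}(\epsilon)\,B(f),$$

with equality only if $\psi_f$ is affine $P$-almost everywhere. Combine this with $B\le A$ and $A^2\le BI(P)$. □

*Proof of Corollary* 2. Such a prior would satisfy Theorem 2(b), and hence Theorem 2(c). At $P=N(0,1)$, Theorems 1 and 4 bound its posterior variance factor by one. The Wilcoxon factor there is $\tau^2=\pi/3>1$. □

*Proof of Proposition* 1. The new support is the closure of $\{G*\phi_t:G\in\mathcal S,\ t>0\}$. It is invariant under location, scale and normal convolution. It remains to check (1), after rescaling and uniformly in $t$, for $f=g*\phi_t$ with $g\in\mathcal G_K$ a probability density.

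Put $r_g=\log(K/g)$ and $r_f=\log(K/f)$, and use $E_x$ as in (A2). Two applications of Jensen's inequality give, for every $u$,

$$E_xr_g(U)\le r_f(x)\le2r_g(u)+C\{(x-u)^2+t\}.$$

For bounded $t$, the second inequality bounds $\int fr_f$. Since $\psi_f(x)=E_x\psi_g(U)$, the first gives $\psi_f^2\le Kr_f$. Moreover,

$$\psi_f'(x)=-\mathrm{var}_x\{\psi_g(U)\}+\frac1{f(x)}\int g(u)\phi_t(x-u)\,d\psi_g(u).$$

As $r_g$ is bounded on the set carrying $\mu$, it follows that

$$|\psi_f'(x)|\le2Kr_f(x)+C\int\phi_t(x-u)e^{C(x-u)^2}\mu(du).$$

Let $t\le t_1$, where $t_1$ is small and depends only on $K$. The part of the last integral with $|x-u|>1$ is bounded. The remaining part has bounded integral in $x$, and vanishes outside a set on which $f$ is bounded below. This proves (1) with a larger $K$.

For $t>t_1$, rescale by $t^{1/2}$. The last two conditions in (1) then follow from (A2). If $U\sim g$ and $Z\sim N(0,1)$ are independent, the entropy of $t^{-1/2}U+Z$ is nonincreasing in $t$, by the data processing inequality. It is therefore bounded by its value at $t_1$. □
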